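# Learning Halfspaces from Partial Examples

Claude

*Autonomous unpublished manuscript*

This paper concerns Theorem 7.12 of the chapter *Inductive Learning from Partial Examples* (the "source"), its principal new result, which asserts that halfspaces can be learned efficiently from partial observations. **We do not give a simpler proof of that theorem at full strength, because we show that it is false unless NP = RP.** This is so even if the learner may output any efficiently evaluable Boolean function. Section 1 restates the model and gives six observations on which the source's algorithm fails. Section 2 gives short proofs of what can be saved, including efficient learning when each observation hides *at most one* attribute. Sections 3 and 4 show that *two* hidden attributes per observation already make learning NP-hard, and conclude that Theorem 7.12 is equivalent to NP = RP. No result of the source is used.

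## 1 Observations as subcubes.

We have $n$ Boolean attributes and a label. A *halfspace* is a function $c(x)=[\sum_i w_ix_i\ge\theta]$. Worlds $(x,c(x))$ are drawn from an unknown distribution $D$, and an unknown masking process $M$ replaces some of their entries by $*$. Which entries are hidden may depend on the world.

Under the source's Definition 7.3, a hypothesis $h:\{0,1\}^n\to\{0,1\}$ has a *consistency conflict* with an observation if the label is visible and $h$ disagrees with it on every completion. Observations with hidden labels never cause conflicts, so we discard them.

**Definition 1 (Fitting)** We write an observation as $Q\to v$, where $Q$ is the subcube of its completions and $v$ is its label. A function $h$ *fits* $Q\to v$ if $h(x)=v$ for some $x\in Q$, that is, if there is no conflict.

An *efficient learner* runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a hypothesis whose conflict probability under $M(D)$ is at most $\epsilon$. As usual, hypotheses must be evaluable in polynomial time on complete inputs. The learner is *proper* if it returns a halfspace.

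We rely on four classical facts.

- Linear programming finds a halfspace agreeing with given labeled points, or reports that there is none, in polynomial time (Khachiyan, 1979).
- A satisfying assignment of a satisfiable 2-CNF can be found in polynomial time (Aspvall, Plass and Tarjan, 1979).
- There are at most $2^{n^2+1}$ halfspaces on $\{0,1\}^n$ (Cover, 1965).
- 3-SAT is NP-complete (Cook, 1971).

Fitting a sample suffices for learning. A hypothesis with conflict probability above $\epsilon$ survives $m$ draws with probability at most $e^{-\epsilon m}$. By a union bound, it is enough to return a member of a fixed finite class $\mathcal H$ that fits

$$m\ \ge\ \frac{\ln|\mathcal H|+\ln(1/\delta)}{\epsilon}\tag{1}$$

draws. In the other direction, every list that a halfspace fits is a legitimate learning problem.

**Lemma 2** *If a halfspace $c$ fits every observation in a list, then a uniformly random entry of the list has distribution $M(D)$, for some $D$ labeled by $c$ and some $M$ that never hides the label.*

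**Proof** For the $r$th entry $Q_r\to v_r$, choose $x_r\in Q_r$ with $c(x_r)=v_r$. Let $D$ be the distribution of $(x_r,v_r)$ for uniform $r$. Independently for each world in its support, let $M$ map that world to a uniformly random entry among those for which it was chosen. Leave all other worlds unmasked. □

**Example 1:** The source's algorithm gives weights $U_i,V_i\ge0$ to the literals $x_i,\neg x_i$, and sets both literals of a hidden attribute equal to the label. It minimizes $\sum_i(U_i+V_i)$, subject to positive examples scoring at least $\theta+1$ and negative ones at most $\theta-1$. (Here $\theta$ is the source's $B-\sum_iV_i$. The constraints involving its variables $W_i$ are always met by $W_i=0$.) It returns a halfspace with weights $U_i-V_i$. Its proof claims that at an optimum, at most one of $U_i,V_i$ is nonzero.

Present each of the patterns

$$(*,0,0),\qquad(*,1,0),\qquad(1,*,1)$$

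with both labels. The halfspace $[2x_1+x_2-x_3\ge2]$ fits all six observations.

Subtracting the two constraints for each pattern gives $U_1+V_1\ge2$ and $U_2+V_2\ge2$. The objective is therefore at least 4, and it equals 4 at the feasible point

$$U_1=V_1=U_2=V_2=1,\qquad U_3=V_3=0,\qquad\theta=2.$$

Every optimum has $U_3=V_3=0$ and all six constraints tight, so that $V_2=U_2=U_1=\theta-1$. The displayed optimum is thus unique, and the claim fails. The algorithm returns a constant function, which conflicts with half of the observations.

## 2 Cases in which halfspaces are learnable.

The only difficulty is finding the signs of the weights. For $s\in\{0,1\}^n$, the *$s$-completion* of $Q\to v$ sets each hidden attribute $i$ to $s_i$ if $v=1$, and to $1-s_i$ if $v=0$. Any function that takes the value $v$ at this point fits the observation.

**Lemma 3** *Let $c$ be a halfspace with weights $w$, and put $s_i=[w_i\ge0]$. If $c$ fits $Q\to v$, then $c$ takes the value $v$ on the $s$-completion.*

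**Proof** The completion maximizes $w\cdot x$ over $Q$ if $v=1$, and minimizes it if $v=0$. □

**Theorem 4** *Halfspaces are properly learnable from $O((n^2+\log(1/\delta))/\epsilon)$ partial observations. If only $k$ of the attributes are ever hidden, time $2^k$ times a polynomial suffices. If NP = RP, polynomial time suffices for every masking process.*

**Proof** Search for an $s$ such that some halfspace correctly labels the $s$-completed sample. One exists by Lemma 3, each candidate is tested by linear programming, and only the bits of $s$ at hidden attributes matter. The sample bound is (1).

Whether a given prefix extends to a suitable $s$ is a question in NP. If NP = RP, we can therefore find $s$ bit by bit, with total failure probability at most $\delta/2$, and apply (1) with $\delta/2$. □

If each observation hides at most one attribute, it is enough to check the signs two at a time.

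**Theorem 5 (One Hidden Attribute)** *Halfspaces are efficiently (improperly) learnable under masking processes that hide at most one attribute per observation, besides possibly the label.*

**Proof** Let $S_i$ consist of the sampled observations that hide attribute $i$, and add the complete observations to $S_1$. For all $i,j$, including $i=j$, and all values of $s_i,s_j$, test whether some halfspace correctly labels the completions of $S_i\cup S_j$. If none does, write a clause forbidding those values.

The resulting 2-CNF is satisfiable by Lemma 3. Find a solution $s$, let $h_{ij}$ be the halfspace found for $S_i\cup S_j$ under $s$, and return

$$h=\bigvee_{i=1}^n\ \bigwedge_{j=1}^n h_{ij}.$$

At the $s$-completion of a positive observation in $S_i$, we have $h_{ij}=1$ for all $j$, so $h=1$. At the $s$-completion of a negative observation in $S_j$, we have $h_{ij}=0$ for all $i$, so $h=0$. Thus $h$ fits the sample, and (1) applies with $\ln|\mathcal H|=O(n^4)$. □

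## 3 Constraining an arbitrary hypothesis.

With two hidden attributes, we can build observations that constrain *every* Boolean function and that a halfspace can nevertheless fit.

We now identify a point with the set of its attributes that equal 1. Juxtaposition denotes union, so $xy$ is the point $x$ with attribute $y$ added, and $x\oplus d$ is $x$ with attribute $d$ flipped. We use only the subcubes

$$[x]=\{x\},\qquad[x;p]=\{x,xp\},\qquad[x;p,q]=\{x,xp,xq,xpq\}.$$

In particular, every attribute not mentioned in an observation is observed to be 0. A *weighting* $w$ of the attributes determines the score $f(x)=\sum_{d\in x}w_d-2$ and the halfspace $c(x)=[f(x)\ge0]$. The letter $h$ denotes an arbitrary Boolean function.

**Definition 6 (Gadgets)** A *gadget* is a constant-size list of such observations, on some given attributes and some fresh ones. It *enforces* a property *under* a condition if:

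- every $h$ that fits the list has the property; and
- every weighting of the given attributes that meets the condition extends to the fresh attributes so that $c$ fits the list.

Different gadgets always receive different fresh attributes, so their extensions can be combined. Our first gadget forces different values at opposite corners of a square.

**Lemma 7 (Negation)** *Let $y,y'$ be attributes not in $x$. There is a gadget that enforces $h(xy)\ne h(xy')$ under the condition that $w_yw_{y'}<0$ and $c(xy)\ne c(xy')$.*

**Proof** Take fresh attributes $p,q$ and the seven observations

$$[xy;p]\to0,\qquad[xyp;q]\to1,\qquad[xy';q]\to0,\qquad[xy'q;p]\to1,$$

$$[xpq]\to1,\qquad[xyy'pq]\to1,\qquad[xpq;y,y']\to0.$$

Suppose that $h$ fits them and $h(xy)=h(xy')=1$. The first two force $h(xypq)=1$, and the next two force $h(xy'pq)=1$. By the fifth and sixth, $h$ is then 1 on the whole of the last square, a contradiction.

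To extend a weighting, assume by symmetry that $w_y<0<w_{y'}$. Then $c(xy)=0$, and $xy$ is the unique minimizer of $f$ on $[x;y,y']$. Choose the sum $w_p+w_q$ so that $f$ is negative at $xypq$ and positive at the other three points of $[xpq;y,y']$. Keeping this sum fixed, take $w_p$ so large that $f(xyp)>0>f(xy'q)$. Then $c$ fits the seven observations at, respectively,

$$xy,\quad xyp,\quad xy'q,\quad xy'pq,\quad xpq,\quad xyy'pq,\quad xypq.$$

A second copy, with new fresh attributes and all labels complemented, excludes $h(xy)=h(xy')=0$. Its weights are chosen by the same argument with the inequalities reversed. □

The next gadget carries one bit from a point to a neighboring point.

**Lemma 8 (Wires)** *Fix a point $x$, an attribute $d$ and a sign $\sigma\in\{+1,-1\}$, and put $x'=x\oplus d$. There is a gadget, with $y^0,y^1$ among its fresh attributes, such that every $h$ fitting it is in one of two states:*

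- *on: $h(xy^v)=h(x'y^v)=v$ for both $v\in\{0,1\}$;*
- *off: $h(xy^v)=h(x'y^v)=1-v$ for both $v\in\{0,1\}$.*

*Every weighting with $w_d\ne0$ extends so that $c$ fits the gadget, and is on exactly when $\sigma w_d>0$. In this extension, $w_{y^1}$ and $-w_{y^0}$ have the sign of $\sigma w_d$, and their magnitudes can be made arbitrarily large.*

**Proof** Name the points $x,x'$ as $H,L$ so that $f(H)-f(L)=\sigma w_d$. This naming does not depend on the weighting. We force $h$ to alternate along the sequence

$$Hy^1,\quad Hy^0,\quad Hy^0y^1,\quad Ly^0y^1,\quad Ly^1,\quad Ly^0.$$

The three middle steps are edges of the cube, and we present each edge with both labels. For the first and last steps we use Lemma 7. The two possible alternations are the two states.

Given a weighting, set $w_{y^0}+w_{y^1}=-(f(H)+f(L))/2$. The third and fourth points then have scores $\sigma w_d/2$ and $-\sigma w_d/2$. Keeping the sum fixed, give $w_{y^1}$ the sign of $\sigma w_d$ and any sufficiently large magnitude. Now $c$ alternates along the sequence, starting with 1 exactly when $\sigma w_d>0$. The condition of Lemma 7 holds at both ends, so the weighting extends to the remaining fresh attributes. □

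Two wires leaving the same point let us force a choice among three alternatives.

**Definition 9 (Frames and exits)** A *frame* consists of three attributes $d_1,d_2,d_3$, signs $\sigma_1,\sigma_2,\sigma_3$, and Boolean functions $c_1,c_2,c_3$ on the eight subsets of $\{d_1,d_2,d_3\}$. A weighting is *in case $i$* if $c=c_i$ on these eight points, $\sigma_iw_{d_i}>0$, and $\sigma_jw_{d_j}<0$ for both $j\ne i$. Given $h$, a point $x$ of the frame has an *exit in direction $j$* if

$$h(x\oplus d_j)=c_j(x\oplus d_j).$$

**Lemma 10** *For every frame, there is a gadget that enforces the following at each of its eight points $x$, under the condition that the weighting is in one of the three cases:*

1. *if $h(x)\ne c_i(x)$, then $x$ has an exit in some direction other than $i$;*
2. *if $c_1(x),c_2(x),c_3(x)$ are not all equal, then $x$ has an exit.*

**Proof** The second property follows from the first, since $h(x)$ must then differ from some $c_i(x)$. We enforce the first separately for each $x$ and $i$.

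Put $u=c_i(x)$, and let $j,k$ be the other two directions. For $\ell\in\{j,k\}$, put $x_\ell=x\oplus d_\ell$ and $v_\ell=c_\ell(x_\ell)$, and take a wire for $(x,d_\ell,\sigma_\ell)$, with attributes $y_\ell^0,y_\ell^1$. Add the observations

$$[x;y_j^u,y_k^u]\to u,\qquad[xy_j^uy_k^u]\to1-u,\qquad[x_\ell;y_\ell^{1-v_\ell}]\to v_\ell\quad(\ell=j,k).$$

Suppose that $h$ fits everything and $h(x)\ne u$. The first two observations give $h(xy_\ell^u)=u$ for some $\ell$, so wire $\ell$ is on. Hence $h(x_\ell y_\ell^{1-v_\ell})=1-v_\ell$, and the edge at $x_\ell$ forces $h(x_\ell)=v_\ell$. This is the required exit.

Now take a weighting in one of the three cases, and extend it by Lemma 8. Wire $\ell$ is on exactly in case $\ell$. We check the added observations.

- The square is fit at $x$ in case $i$, and at $xy_\ell^u$ in case $\ell$.
- The edge at $x_\ell$ is fit at $x_\ell$ in case $\ell$. Otherwise wire $\ell$ is off, and the edge is fit at its other end.
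- At least one wire is off, say wire $k$. The weight of $y_k^u$ is then negative if $u=1$ and positive if $u=0$. Choosing the weights of wire $k$ last, and large enough in magnitude, gives $c(xy_j^uy_k^u)=1-u$. □

## 4 Non-learnability with two hidden attributes.

We think of an attribute $a$ as *selected* if $h$ takes the value 1 at the point $\{a\}$, which we also write as $a$. To encode satisfiability, we need to express "not both are selected" and "at least one is selected."

**Lemma 11 (Exclusion)** *There is a gadget that enforces "$h(\alpha)=0$ or $h(\beta)=0$" under the condition that $2\le|w_\alpha|\le|w_\beta|-2$ and that $w_\alpha,w_\beta$ are not both positive.*

**Proof** Take a fresh attribute $z$. Apply Lemma 10 to the frame $(\alpha,\beta,z)$ with signs $(+,+,-)$ and the following functions.

| | $\emptyset$ | $\alpha$ | $\beta$ | $\alpha\beta$ | $z$ | $\alpha z$ | $\beta z$ | $\alpha\beta z$ |
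|---|---|---|---|---|---|---|---|---|
| $c_1$ | 0 | 1 | 0 | 0 | 1 | 1 | 1 | 1 |
| $c_2$ | 0 | 0 | 1 | 1 | 0 | 0 | 1 | 1 |
| $c_3$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

If $w_\alpha>0$, setting $w_z=2-w_\beta$ puts the weighting in case 1. If $w_\beta>0$, setting $w_z=1$ puts it in case 2. If both are negative, setting $w_z=-1$ puts it in case 3.

The columns $\alpha\beta$, $\alpha z$ and $\beta z$ are not constant, so each of these points has an exit. Listing the directions in order, this says:

$$\begin{aligned}
&h(\beta)=0 &&\text{or}\quad h(\alpha)=0 &&\text{or}\quad h(\alpha\beta z)=0;\\
&h(z)=1 &&\text{or}\quad h(\alpha\beta z)=1 &&\text{or}\quad h(\alpha)=0;\\
&h(\alpha\beta z)=1 &&\text{or}\quad h(z)=0 &&\text{or}\quad h(\beta)=0.
\end{aligned}$$

If $h(\alpha)=h(\beta)=1$, the first line gives $h(\alpha\beta z)=0$. The other two then give both $h(z)=1$ and $h(z)=0$. □

**Lemma 12 (Selection)** *There is a gadget that enforces that at least one of $a,a',b,e,e'$ is selected, under the condition that their weights are $\lambda$ times a row of the following table, for some $\lambda\ge2$.*

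| | $a$ | $a'$ | $b$ | $e$ | $e'$ |
|---|---|---|---|---|---|
| row 1 | 3 | 3 | −1 | −3 | −1 |
| row 2 | −3 | −1 | 3 | −1 | −3 |
| row 3 | −1 | −3 | −1 | 3 | 3 |

**Proof** On subsets of these attributes, $c(x)=1$ exactly when the entries of the row have a positive sum over $x$. Each row therefore defines a function that does not depend on $\lambda$.

Apply Lemma 10 to three frames, with all signs positive. The frames $(a,b,e)$ and $(a,b,e')$ take their functions from rows 1, 2, 3. The frame $(e',b,a')$ takes them from rows 3, 2, 1. Every permitted weighting is in one of the cases of each frame, so it extends as required.

Suppose that $h$ fits the gadget and selects none of the five attributes. In the frame $(a,b,e)$ we have these values.

| | $a$ | $e$ | $ab$ | $ae$ | $be$ | $abe$ |
|---|---|---|---|---|---|---|
| $c_1$ | 1 | 0 | 1 | 0 | 0 | 0 |
| $c_2$ | 0 | 0 | 0 | 0 | 1 | 0 |
| $c_3$ | 0 | 1 | 0 | 1 | 1 | 1 |

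We claim that $h(ab)=0$. Assume instead that $h(ab)=1$.

- Since $h(a)\ne c_1(a)$, the point $a$ has an exit in direction 2 or 3. Direction 2 requires $h(ab)=0$. So the exit is in direction 3, and $h(ae)=1$.
- Since $h(e)\ne c_3(e)$, the point $e$ has an exit in direction 1 or 2. Direction 1 requires $h(ae)=0$. So the exit is in direction 2, and $h(be)=1$.
- The column $abe$ is not constant, so $abe$ has an exit. This requires one of $h(be),h(ae),h(ab)$ to be 0, a contradiction.

The weight table is unchanged when the orders of its rows and columns are both reversed. The same argument in the frame $(e',b,a')$ therefore gives $h(be')=0$.

Finally, consider the frame $(a,b,e')$. Since $h(b)\ne c_2(b)=1$, the point $b$ has an exit in direction 1 or 3. These require $h(ab)=1$ and $h(be')=1$ respectively, and we have excluded both. □

**Theorem 13** *From a 3-CNF formula $\chi$, one can construct in polynomial time a list of observations, each hiding at most two attributes, such that:*

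1. *if $\chi$ is satisfiable, some halfspace fits the list;*
2. *if $\chi$ is unsatisfiable, no Boolean function fits the list.*

**Proof** Delete any clause containing complementary literals. Give each remaining clause five attributes of its own and a selection gadget. The attributes $a,a'$ represent its first literal, $b$ its second, and $e,e'$ its third. For every two attributes that represent complementary literals, add an exclusion gadget, with $\alpha$ taken from the earlier clause. The size of the list is at most quadratic in the number of clauses.

Suppose that $\chi$ is satisfied by some assignment. In the $k$th clause choose a true literal, say the $i$th, and weight the clause's attributes by $4^k$ times row $i$. Only attributes representing true literals receive positive weights, so no exclusion gadget has two positive weights. If $\alpha$ is in clause $k$ and $\beta$ is in a later clause, then

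$$2\le|w_\alpha|\le3\cdot4^k\le4^{k+1}-2\le|w_\beta|-2.$$

The conditions of all the gadgets hold, so the weighting extends to a halfspace that fits the list.

Conversely, suppose that some $h$ fits the list. Every clause has a selected attribute, and no two selected attributes represent complementary literals. Making all the literals of selected attributes true satisfies $\chi$. □

**Theorem 14 (Intractability of Learning Halfspaces)** *Halfspaces are efficiently learnable from partial observations if and only if NP = RP. The "only if" direction holds even for improper learners, and even if the label is always visible and each observation hides at most two attributes.*

**Proof** Theorem 4 gives the "if" direction. For the converse, take an efficient learner and a 3-CNF formula $\chi$. Form the list of Theorem 13, repeating entries until its length $N$ is a power of two. Run the learner on uniformly random entries, with $\epsilon=1/(2N)$ and $\delta=1/3$. Accept if it returns a hypothesis that fits the whole list, which takes at most $4N$ evaluations to check. Reject otherwise, including when the learner or an evaluation exceeds its time bound.

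If $\chi$ is unsatisfiable, we never accept. If $\chi$ is satisfiable, Lemma 2 shows that the learner's guarantee applies. With probability at least $2/3$, its hypothesis has conflict probability below $1/N$, and so fits every entry. Thus 3-SAT is in RP. □

When the label is always visible, the masking process is 0-concealing, and accuracy conflicts are the same as consistency conflicts. The hardness therefore also applies to bounded-concealment learning (the source's Definition 7.8), already with $\eta=1$.

## Notes

The learning model is due to Michael (*Learning from partial observations*, 2007; *Partial observability and learnability*, 2010), following Rubin's (1976) treatment of missing data. Lemma 3 is Michael's completion argument for monotone functions, applied after negating some attributes, and Theorem 4 is a routine consequence. The 2007 paper already lists linear thresholds as consistently learnable. Theorem 14 applies to that statement too, if it is read with the abstention rule used here. Bound (1) is the Occam's Razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth (1987).

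The closest earlier work is by Boros, Ibaraki and Makino (*Logical analysis of binary data with missing bits*, 1999), who call a fitting function a *consistent extension*. As we recall their results, finding an unrestricted extension reduces to 2-SAT with one missing bit per example and is NP-hard with two, and finding a threshold extension is NP-hard. The last of these already obstructs *proper* learning, and we claim no novelty for that case. Improper learning requires the stronger statement in Theorem 13, where the two alternatives are that a halfspace fits and that no function fits.

The passage from a learner to a randomized fitting algorithm follows Pitt and Valiant (1988), as does the source's Theorem 7.13. Choosing one literal per clause and excluding complementary choices is Karp's (1972) reduction to Clique. The formula $\bigvee_i\bigwedge_jh_{ij}$ in Theorem 5 is the two-point interpolation device from the lattice form of the Stone–Weierstrass theorem; see also Baker and Pixley (1975).

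Kou, Wang and Meka (*Learning with Erasures*, arXiv:2612.39885) prove sample lower bounds for halfspaces under random erasures, with hypotheses tested on complete inputs. Their obstacle is statistical. Here Theorem 4 shows that polynomially many observations suffice, and the obstacle is computational.

Our results do not affect the source's Theorem 7.11 on monotone classes. They do remove the justification for its remark, after Theorem 7.15, that decision lists are improperly learnable from partial examples. We leave that question open.
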